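# THE COST OF HALVING THE TOLERANCES IN SUCCESSIVE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract** — *The successive minimization algorithm of Laurent and Carasso solves nested sub-problems to tolerances $\varepsilon=\varepsilon_0,\varepsilon_1,\dots$, each less than half the preceding one. For every sufficiently small fixed $\varepsilon$ and every such choice, we construct an unconstrained problem in $n$ variables, with data bounded by 1, and a starting string, for which the algorithm with exact search stays in the unit ball and makes at least*
$$n^{-O(n)}(\varepsilon_0\varepsilon_1\cdots\varepsilon_{n-2})^{-1}\ \ge\ 2^{\,n^2/2-O(n\log n)}$$
*iterations. For unconstrained problems with such data, and runs that stay in the unit ball, the same product is an upper bound, up to $n^{O(n)}$ and a power of a logarithm. Halving is not needed for termination, and equally spaced tolerances reduce the bound for these runs to $2^{O(n\log n)}$. If the iterates are not restricted, the number of iterations cannot be bounded in terms of the tolerances and the size of the data, even for $n=3$.*

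In 1978, Laurent and Carasso [10] gave an exchange algorithm for minimizing a supremum of affine functions under affine constraints, the coefficients being merely bounded. It extends the algorithm of Cheney and Goldstein [5]. In place of a Haar condition it uses nested sub-problems, an idea due to Töpfer [13] (*see* also [3, 4]). The sub-problem of index $i$ is solved to a tolerance $\varepsilon_i$, where
$$(\star)\qquad \varepsilon_0=\varepsilon,\qquad \varepsilon_{i+1}<\varepsilon_i/2 .$$
The theorem of [10] asserts that the algorithm stops. It gives no estimate of the number of iterations.

We show that, for runs in the unit ball with data bounded by 1, the worst case is governed by the product of the reciprocals of the tolerances (theorems 3.4 and 5.2). For unconstrained problems and a small fixed accuracy, the best choice allowed by $(\star)$ costs $2^{n^2/2+O(n\log n)}$ iterations. An exhaustive search of an $\varepsilon$-net solves our examples with $2^{O(n)}$ evaluations. The term $n^2/2$ is due to $(\star)$, and this condition can be dropped (§ 5.3 and § 5.4). In fixed dimension, no choice of tolerances gives an exponent of $1/\varepsilon$ below $n-1$, and this exponent is attained up to logarithms. The restriction on the iterates in the upper bound cannot be removed (§ 6).

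We know of no published estimate for this algorithm. The closest results concern Kelley's method [6], which keeps all its cuts. On a bounded domain it needs $O(\varepsilon^{-n})$ iterations (Lan [9]), and it can need a number exponential in $n$ (*see* Nesterov [11]). Zhang and Sun [14] obtain a lower bound of order $\varepsilon^{1-n/2}$ for its convex multistage extension. The simplex bound of Kitahara and Mizuno [7] requires a lower bound on the positive weights of a basis, which is not available here. Blanchard, Zhang and Jaillet [2] have a different nested method that uses $O((C\log(1/\varepsilon))^n)$ oracle calls.

Our example repeats a run of lower dimension many times, as do the constructions of Klee and Minty [8] and of Amenta and Ziegler [1]. Here the data stay bounded independently of $n$, while the number of repetitions at level $i$ grows almost like $1/\varepsilon_i$.

## 1. PROBLEM AND ALGORITHM

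### 1.1. The minimization problem

Let $E=\mathbf R^n$, $n\ge2$, with the Euclidean norm. Equality constraints are supposed eliminated. Let $T$ be the disjoint union of $S$ and $U$, and let $b:T\to E$ and $c:T\to\mathbf R$ be bounded. We call $a_t(x)=\langle x,b(t)\rangle-c(t)$ a *piece*, and often identify it with $t$.

The problem is to minimize $f=\sup_{t\in S}a_t$ subject to $a_t\le0$ for $t\in U$. As in [10], we assume that there are $\check x\in E$ and $\omega>0$ with $a_t(\check x)\le-\omega$ for all $t\in U$. Put $\delta(t)=0$ on $S$ and $\delta(t)=1$ on $U$.

### 1.2. Strings

The facts in this paragraph are from [10, § 2, 4, 5].

A *minimal convex support* (m.c.s.) of a subspace $V$ is a minimal finite set $A\subset T$ such that the convex hull of $b(A)$ meets $V$. It has unique positive weights $\rho_t$ of sum 1 with $\sum\rho_tb(t)\in V$. The space $V+\operatorname{span}b(A)$ has dimension $\dim V+|A|-1$.

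A *string* is a sequence $(A_0,\dots,A_m)$ in which $A_i$ is an m.c.s. of $V_{i-1}$, where
$$V_{-1}=\{0\},\qquad V_i=V_{i-1}+\operatorname{span}b(A_i),\qquad V_m=E .$$
We require $|A_i|\ge2$ and $A_0\cap S\ne\emptyset$. The *solution* $x$ and the *amounts* $\alpha_i$ of the string are determined by
$$a_t(x)+\delta(t)\alpha_0=\alpha_i\qquad(t\in A_i,\ 0\le i\le m).\tag{1}$$
The vectors $b(t)$ of a string span $E$ positively. Hence hypothesis (H2) of [10] holds whenever a string exists.

If $A$ is an m.c.s. of $V$ and $A'$ is an m.c.s. of $V+\operatorname{span}b(A)$ disjoint from $A$, there is an m.c.s. $\tilde A$ of $V$ with $A'\subset\tilde A\subset A\cup A'$. Moreover $A\setminus\tilde A$ is an m.c.s. of $V+\operatorname{span}b(\tilde A)$. To *exchange* $(A,A')$ is to replace it by $(\tilde A,A\setminus\tilde A)$, the second set being deleted if it has only one element.

The set $\tilde A$ is unique. Indeed, the non-negative relations modulo $V$ on $A\cup A'$ form a two-dimensional cone, and one of its two extreme rays belongs to $A$.

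### 1.3. Description of the algorithm

We allow any tolerances $\varepsilon=\varepsilon_0>\varepsilon_1>\dots>\varepsilon_n>0$, and put
$$\theta=\max_{0\le i<n}\frac{\varepsilon_i}{\varepsilon_i-\varepsilon_{i+1}} .$$
Condition $(\star)$ says that $\theta<2$.

Given a string with solution $x$, let $h(x)=\sup_{t\in T}(a_t(x)+\delta(t)\alpha_0)$. Find $t$ such that
$$\alpha_{m+1}:=a_t(x)+\delta(t)\alpha_0\ge h(x)-\varepsilon_{m+1}.$$
The search is *exact* if $\alpha_{m+1}=h(x)$. Let $j$ be the least index that passes the test
$$\alpha_{m+1}+\varepsilon_{m+1}\le\alpha_j+\varepsilon_j .\tag{2}$$

- If $j=0$, stop.
- If $1\le j\le m$, exchange $(A_{j-1},A_j)$. This is a *merger*, of *level* $j-1$.
- If $j=m+1$, stop if $b(t)=0$. Otherwise take the least $i$ with $b(t)\in V_i$, and replace $A_i$ by the result of exchanging $(A_i,\{t\})$. This is an *insertion*, of *level* $i$.

We count the mergers and insertions. If $U=\emptyset$ and the search is exact, an index $j\le m$ passes (2) when $f(x)=\alpha_j$, and fails when $f(x)-\alpha_j>\varepsilon_j$. Our examples use only these two facts.

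## 2. A CYCLE OF EXCHANGES IN TWO VARIABLES

### 2.1. The function

Let $\tau>0$ be a sufficiently small absolute constant, and let $\kappa=\tau/1000$. We write $X\approx Y$ when $|X-Y|\le C\tau$ with $C$ absolute. In § 2 and § 3 we suppose that $(i+1)^2\varepsilon_i\le\kappa$ for $0\le i<n$. Put
$$\sigma_i=10\varepsilon_i,\qquad R_i=\frac1{100(i+1)^2\sigma_i}\ge\frac1\tau,\qquad u_i=-R_ix_i ,$$
where $x_0,\dots,x_{n-1}$ are the coordinates. The function to be minimized is $f=f_0$, where
$$f_{n-1}=\sigma_{n-1}G_{n-1}(x_{n-1}),\qquad f_i=\max\big(\sigma_iG_i(x_i,x_{i+1}),\ \sigma_iu_i+f_{i+1}\big).$$
Each $G_i$ is the maximum of finitely many affine functions, the *pieces of stage $i$*. A piece $\varphi$ of stage $i$ gives the piece $\sum_{j<i}\sigma_ju_j+\sigma_i\varphi$ of $f$, and we use the same name for both.

The last stage has the two pieces $\varphi_0=3x_{n-1}$ and $s=e=u_{n-1}$. We put $K_{n-1}=0$.

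Let $i\le n-2$, and suppose that stage $i+1$ has been defined. We mark its objects by a prime and omit the index $i$. Put
$$y=x_i,\quad z=x_{i+1},\quad u=-Ry,\quad v=R(z-1),\quad \eta=\sigma'/\sigma,\quad K=\lceil\tau R\rceil .$$
Then $0<\eta<1$, $\eta R'\ge R/4$ and $K\le2\tau R$. The pieces of stage $i$ are
$$s=2u-4,\qquad e=(u+4)/8,\qquad p=2(v+y),\qquad w=v-y+1,$$
together with functions $\varphi_0,\dots,\varphi_K$ of $y$ and $\psi_1,\dots,\psi_K$ of $(y,z)$, defined below.

At every stage, $x_i^*$ denotes the solution of $\varphi_K=e$. We write $z^*=x_{i+1}^*$. Two pieces of $f_i/\sigma$ that come from stage $i+1$ have a special role:
$$q_+=u+\eta\varphi'_{K'}(z),\qquad q_-=u+\eta e'(z).$$

### 2.2. The cycle

For $k=1,\dots,K$, the algorithm will pass from $\{\varphi_{k-1},s\}$ to $\{\varphi_k,s\}$, or to $\{\varphi_K,e\}$ if $k=K$, through the five triples below. Each passage raises the amount by only $O(\sigma/R)$, and it obliges the algorithm to solve the next sub-problem again. The *vertex* of a triple is the point where its three pieces agree. The last three columns are used in § 3.3.

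| | triple | vertex | entering piece | its value | bound for the others |
|---|---|---|---|---|---|
| $C_1$ | $\varphi_{k-1},q_+,q_-$ | $u\approx0,\ z=z^*$ | $\psi_k$ | $1$ | $1/2$ |
| $C_2$ | $\varphi_{k-1},q_+,\psi_k$ | $u\approx-3\eta,\ v=10$ | $p$ | $20$ | $11$ |
| $C_3$ | $q_+,\psi_k,p$ | $u\approx-3\eta,\ v\approx0$ | $w$ | $1$ | $1/2$ |
| $C_4$ | $\psi_k,p,w$ | $y\approx1/2,\ v\approx-1/2$ | $\varphi_k$ | $3/2$ | $0$ |
| $C_5$, $k<K$ | $\psi_k,w,\varphi_k$ | $u=8,\ v\approx-1$ | $s$ | $12$ | $11$ |
| $C_5$, $k=K$ | $\psi_K,w,\varphi_K$ | $u=-3,\ v\approx-1$ | $e$ | $1/8$ | $0$ |

Start with $\varphi_0=3y$ and $Y_0=1$. Given $\varphi_{k-1}$, let $\bar u_k$ be the value of $u$ at the vertex of $C_1$, and put
$$\psi_k=\chi_k(z)+R^{-2}(2\bar u_ku-\bar u_k^2).$$
The affine function $\chi_k$ is determined by two conditions:

- $\chi_k(z^*)=1$;
- $\psi_k=\varphi_{k-1}$ at the point where $\varphi_{k-1}=q_+$ and $v=10$.

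Let $Y_k$ be the value of $y$ at the vertex of $C_4$, and let $m_k=(Y_{k-1}+Y_k)/2$. The affine function $\varphi_k$ is also determined by two conditions:

- $\varphi_k(m_k)=\varphi_{k-1}(m_k)$;
- $\varphi_k=\psi_k$ at the point where $\psi_k=w$ and $u=8$ (if $k<K$) or $u=-3$ (if $k=K$).

Put $\beta_k=\varphi_k(0)$.

**2.3. LEMMA:** *The construction is well defined and has the following properties.*

(a) *$1\le R(\beta_k-\beta_{k-1})\le45$, and the slopes of $\varphi_k$ and $\varphi_{k-1}$ differ by at most $180/R$.*

(b) *$\varphi_k\approx3y$ and $\psi_k\approx1-z$ for $|y|,|z|\le2$. Also $x_i^*\approx0$.*

(c) *Each triple is an m.c.s. of $\{0\}$ in the $(y,z)$-plane. Its vertex is as in the table, and its pieces are $\approx0$ there.*

(d) *At the vertex of $C_1$, $\psi_k$ is strictly the largest of the $\psi_j$. At the vertex of $C_4$, $\varphi_k$ is strictly the largest of the $\varphi_j$. So is $\varphi_0$ for $y\ge4/5$, and $\varphi_K$ for $y\le1/4$.*

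*Proof:* We use descending induction on $i$, and induction on $k$ within a stage. Since $K\le2\tau R$, the inequalities (a) imply $0\le\beta_k\le90\tau$, and that the slope of $\varphi_k$ is within $360\tau$ of 3. This gives the assertions of (b) on $\varphi_k$ and $x_i^*$. All constants in $\approx$ below depend only on these numerical bounds, so errors do not accumulate with $i$ or $k$.

At the vertex of $C_1$ we have $z=z^*\approx0$ and $\bar u_k\approx0$. For $|u|\le20$,
$$R(\varphi_{k-1}-\beta_{k-1})\approx-3u .\tag{3}$$
At the point used to define $\psi_k$ we have $u\approx-3\eta$. Hence $\chi_k$ has slope $\approx-1$, and $\psi_k\approx1-z$. More precisely, for $|y|\le2$ and $|v|\le20$,
$$R(\psi_k-\beta_{k-1})\approx9\eta+10-v .\tag{4}$$

Write the equations of the vertex of $C_3$ in the unknowns $(u,v)$, and those of $C_4$ in $(y,v)$. Their coefficients are $\approx$ those of the non-singular systems
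$$u+3\eta=0=2v,\qquad\text{and}\qquad 0=2(v+y)=v-y+1 .$$
This locates these two vertices, and shows that $m_1\approx3/4$ and $m_k\approx1/2$ for $k>1$.

At the second point used to define $\varphi_k$ we have $y\approx0$ and $v\approx-1$. By (3) and (4), $R(\varphi_k-\varphi_{k-1})\approx9\eta+11+3u$ there. As $\varphi_k-\varphi_{k-1}$ vanishes at $m_k$,
$$R(\beta_k-\beta_{k-1})\approx9\eta+35\quad(k<K),\qquad R(\beta_K-\beta_{K-1})\approx9\eta+2 .\tag{5}$$
Since $m_k>1/4$, this proves (a) and closes the induction.

For (c), it remains to find positive relations among the gradients. Those of the $\varphi_j$ point along the positive $y$-axis. A positive combination of those of $q_+$ and $q_-$ points along the negative $y$-axis. The gradient of $\psi_k$ has components $O(\tau/R)$ and $\approx-1$. Add a positive multiple of it to the gradient of $q_+$, $p$ or $w$ so as to cancel the $z$-component. The remaining $y$-component is respectively $\approx-R$, $\approx2$ or $\approx-1$. Thus each triple has rank 2 and a positive relation.

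For (d), note that $\bar u_k$ is the value of $\varphi_{k-1}$ at the vertex of $C_1$, less a constant independent of $k$. By (3) and (a), it increases strictly with $k$. At this vertex $\psi_k-\psi_j=R^{-2}(\bar u_k-\bar u_j)^2$, which proves the first assertion.

At the vertex of $C_4$, the equations $p=w=\psi_k$ give $Y_k=\frac12-\frac14\psi_k$. By (4) and (a), $Y_k$ decreases strictly. So $Y_k<m_j$ for $j\le k$, and $Y_k>m_j$ for $j>k$. Since $\varphi_j-\varphi_{j-1}$ is positive to the left of $m_j$ and negative to the right, the other assertions follow. ∎

## 3. LOWER BOUND

### 3.1. The stages at rest

For $i\le n-2$, let $B_i$ be the pair $\{\psi_K,w\}$ of stage $i$. Its two slopes in $z$ have opposite signs, so it is an m.c.s. of the span of the first $i+1$ coordinate vectors.

We say that $x$ is *at rest after $i$* if the two pieces of $B_j$ agree at $x$ for every $j$ with $i\le j\le n-2$.

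**LEMMA:** *Let $x$ be at rest after $i$.*

(a) *If $|x_i-1|\le1/10$, the only largest piece of $f_i$ is $\varphi_0$, and $f_i=3\sigma_ix_i$.*

(b) *If $-2\le x_i\le-1/5$, the only largest piece of $f_i$ is $s$, and $f_i\ge\sigma_iR_i/5$.*

(c) *If $x_i=x_i^*$, then $f_i=\sigma_i\varphi_K=\sigma_ie$.*

*In cases (a) and (b), $f_i$ exceeds its pieces belonging to $B_i,\dots,B_{n-2}$ by more than $\sigma_i/2$.*

*Proof:* This is clear for $i=n-1$. For smaller $i$, the equation $w=\psi_K$ gives $v\approx y-1$. Hence $z\approx1$, $w\approx\psi_j\approx0$ and $p\approx4y-2$. By (a) at the next stage, $u+f_{i+1}/\sigma=u+3\eta z$.

In case (a), $u$ is large and negative, $3y-p\approx2-y\ge0.9$, and lemma 2.3(d) applies. In case (b), $u\ge R/5$, and $s=2u-4$ exceeds everything else by more than 1.

In case (c), $u\approx-4$. The quantities $s$, $p$ and $u+3\eta z$ are below $-1/2$, and $\varphi_K$ is the largest $\varphi_j$. Finally $R(\varphi_K-\beta_K)\approx12$, whereas (4) and (5) give $R(\psi_j-\beta_K)\le R(\psi_j-\beta_j)<10$. So $\varphi_K$ also exceeds every $\psi_j$, and $w$. ∎

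### 3.2. Frames

A *frame of length $i$* is a sequence $\mathcal F=(A_0,\dots,A_{i-1})$ in which each $A_j$ is a pair $\{\varphi_k,s\}$ of stage $j$. It fixes $x_0,\dots,x_{i-1}$, with $u_j\approx2$. The space $V_{i-1}$ is spanned by the first $i$ coordinate vectors.

**LEMMA:** *Suppose that a string begins with a frame of length $i$, and that its solution satisfies $-1/10\le x_i\le3/5$. At this point $f=\sum_{j<i}\sigma_ju_j+f_i$, and $f$ exceeds every piece of a stage $j<i$ by more than $\sigma_j/2$. In particular, with exact search, the indices $j<i$ fail the test (2).*

*Proof:* At a stage $j<i$ we have $u\approx2$ and $-1/10\le z\le3/5$, so $G_j\le1.2$. On the other hand,
$$f_{j+1}/\sigma_j\ge\eta\max(\varphi'_{K'},e')\ge\eta\varphi'_{K'}(z^*)\approx0 .$$
Hence $u_j+f_{j+1}/\sigma_j>G_j+1/2$ for every $j<i$. ∎

### 3.3. The run

Define $N_{n-1}=0$ and $N_i=K_i(N_{i+1}+8)$.

**LEMMA:** *Let $\mathcal F$ be a frame of length $i$. With exact search, the algorithm passes from*
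$$(\mathcal F,\{\varphi_0,s\},B_i,\dots,B_{n-2})\quad\text{to}\quad(\mathcal F,\{\varphi_K,e\},B_i,\dots,B_{n-2})$$
*in $N_i$ iterations, the displayed pairs being those of stage $i$. All coordinates of the iterates lie in $[-2,2]$. At each insertion the largest piece is unique.*

*Proof:* For $i=n-1$ the two strings coincide. Let $i\le n-2$. We describe $K$ rounds. Round $k$ starts from
$$(\mathcal F,\{\varphi_{k-1},s\},\{\psi_l,w\},B_{i+1},\dots,B_{n-2}),$$
where $l=K$ if $k=1$, and $l=k-1$ otherwise. Throughout, $y\approx0$ or $y\approx1/2$. By lemma 3.2 we may therefore ignore the frame and work with $f_i/\sigma$.

*First part: two insertions.* At the start, $u\approx2$, $v\approx-1$ and $G_i\approx3/4$. By lemma 3.1(a) at stage $i+1$, the only largest piece is $u+\eta\varphi_0'\approx2+3\eta$. The indices $i$ and $i+1$ fail the test, since their pieces are $\approx0$. The later indices fail by the last assertion of lemma 3.1. So this piece is inserted at level $i+1$. Its slope in $z$ is positive, and it replaces $w$.

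Now $\psi_l=u+3\eta z$, so $z\approx-1/(1+3\eta)$. This lies in $[-2,-1/5]$, and $G_i\le3$. By lemma 3.1(b), the only largest piece is $u+\eta s'\ge R/20$. All indices up to $m$ fail again. This piece is inserted at level $i+1$ and replaces $\psi_l$.

*Second part: the sub-problem.* The string now consists of a frame of length $i+1$, followed by $\{\varphi_0',s'\},B_{i+1},\dots,B_{n-2}$. By induction, after $N_{i+1}$ iterations the pair $\{\varphi'_0,s'\}$ has become $\{q_+,q_-\}$, and the rest of the string is as before.

By lemmas 3.1(c) and 3.2, $f(x)=\alpha_{i+1}$ and the indices up to $i$ fail. So a merger of level $i$ takes place. By lemma 2.3(c) and the uniqueness in § 1.2, it produces $C_1$ and deletes $s$.

*Third part: five insertions.* Consider a string $(\mathcal F,C_r,B_{i+1},\dots,B_{n-2})$. Its solution is at rest after $i+1$. By lemma 3.1, the quantity $u+f_{i+1}/\sigma$ is $\approx0$ for $r=1$, and $\approx u+3\eta$ for $r\ge2$.

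Substituting the vertices gives the last two columns of the table, up to $O(\tau)$. The last column bounds $u+f_{i+1}/\sigma$ and all the non-entering pieces of stage $i$, except the $\psi_j$ for $C_1$ and the $\varphi_j$ for $C_4$. Those are covered by lemma 2.3(d).

Thus the entering piece is the only largest one. In every row it exceeds the pieces of the triple, and $u+f_{i+1}/\sigma$, by more than $1/10$. Hence $f(x)-\alpha_j>\sigma/10=\varepsilon_i$ for $i\le j\le m$, and the piece is inserted at level $i$.

By lemma 2.3(c), these insertions lead from $C_1$ to $C_2,\dots,C_5$. At the fifth, $\{\varphi_k,s\}$ (or $\{\varphi_K,e\}$ if $k=K$) is itself an m.c.s. The remainder $\{\psi_k,w\}$ becomes the set of index $i+1$. This is the start of the next round or, if $k=K$, the announced string. Each round has taken $2+N_{i+1}+1+5$ iterations. ∎

**3.4. THEOREM:** *There is an absolute constant $\kappa>0$ with the following property. Let $n\ge2$, and let $\varepsilon_0>\dots>\varepsilon_n>0$ satisfy $(i+1)^2\varepsilon_i\le\kappa$ for $i<n$. Then there is an unconstrained problem with*
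$$\|b(t)\|\le1,\qquad|c(t)|\le1,\qquad f(x)\ge\|x\|-1,$$
*and a starting string, for which the algorithm with exact search stays in the unit ball and makes at least*
$$\frac{\kappa^{n-1}}{((n-1)!)^2}\cdot\frac1{\varepsilon_0\varepsilon_1\cdots\varepsilon_{n-2}}$$
*iterations, however ties in the search are resolved.*

*Proof:* Lemma 3.3 with $i=0$ gives a run of length
$$N_0\ge\prod_{i\le n-2}K_i,\qquad K_i\ge\tau R_i=\frac{\kappa}{(i+1)^2\varepsilon_i}.$$
Ties do not affect it, because a merger does not use the piece found by the search.

It remains to normalize. The algorithm is invariant under the change of variables $x_j=6(j+1)\xi_j$. The iterates then satisfy $\|\xi\|^2\le\pi^2/54<1/4$. In any piece of $f$, the coefficient of $x_j$ is at most $8/(100(j+1)^2)$ in absolute value. That of $\xi_j$ is therefore at most $0.48/(j+1)$, and the gradient has norm less than 1. The constant terms are at most $1/50$ in absolute value.

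Finally, adjoin the pieces $\langle\xi,\xi'\rangle-1$ with $\|\xi'\|=1$. At the iterates they are below $-1/2$, while $f_0\ge\sigma_0\varphi_K(x_0^*)\approx0$. So the run is unchanged. ∎

**3.5. Remark:** Add 2 to every piece, and adjoin the negatives of the resulting pieces. The negatives are never chosen. The same number of iterations therefore occurs in a problem of Tchebycheff approximation, the setting of [4].

## 4. A COUNTING RESULT

We now study the exchanges made at one level. The notation of § 2 and § 3 is no longer in force.

The proof of [10, theorem 3.1] separates large weights from small ones along a subsequence, and looks back to the entry of an element of large weight. Lemma 4.3 is a quantitative form of that idea.

### 4.1. Assumptions

Let $W$ be an affine variety of dimension $d\ge1$, and let $r_t$, $t\in T$, be affine functions of $z=(x,y)\in W\times\mathbf R$. Consider sets $F_\nu\subset T$ and points $z_\nu=(x_\nu,y_\nu)$, for $0\le\nu\le N$. Suppose that, for some $\gamma>0$ and $R,\theta,\Theta\ge1$:

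**(R1)** The $r_t$, $t\in F_\nu$, vanish at $z_\nu$ and have independent linear parts. There are $\lambda_t>0$ such that $\sum_{t\in F_\nu}\lambda_tr_t(x,y)=y_\nu-y$ identically.

**(R2)** For $\nu<N$, the set $F_{\nu+1}\setminus F_\nu$ is not empty, and $r_t(z_\nu)$ has a common value $v_\nu\ge\gamma$ on it. Moreover $r_t(z_\nu)\le\theta v_\nu$ for all $t\in T$.

**(R3)** The $r_t$ are 2-Lipschitz, $|r_t(z_\nu)|\le R\gamma$, and $\|z_\nu-z_\mu\|\le R\gamma/2$.

**(R4)** $y_N-y_0\le\Theta\gamma$.

By (R1) and (R2), $y_\nu$ increases strictly. By (R2) and (R3), $\|z_{\nu+1}-z_\nu\|\ge\gamma/2$.

### 4.2. Blocks and segments

The *entry time* of $t\in F_\nu$ is the largest $\mu<\nu$ with $t\notin F_\mu$, or $-1$ if there is none. Elements with the same entry time form a *block*.

Given an origin $a\ge0$ and a time $\nu\ge a$, a block of $F_\nu$ is *young* if its entry time is at least $a$, and *old* otherwise. The old elements form the set $F_a\cap\dots\cap F_\nu$. This set takes at most $d+2$ values, each on an interval of times that we call a *period*.

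A time $\nu$ is *full* if $F_\nu$ has $d+1$ blocks, which are then single elements. In that case let $\nu^--1$ be the second largest entry time. The $d$ earliest elements vanish together on a line, which contains $z_{\nu^-},\dots,z_\nu$ in this order. Every $\mu\in(\nu^-,\nu]$ is full, with $\mu^-=\nu^-$.

The full times with a given value of $\nu^-$ therefore form an interval $(\nu^-,\nu]$. We call it a *segment*, with *end* $\nu$ and *length* $\|z_\nu-z_{\nu^-}\|$. The segment and its end are *long* if $\nu^-\ge1$ and
$$\|z_\nu-z_{\nu^-}\|\ge\tfrac12\|z_{\nu^-}-z_{\nu^--1}\| .$$

**4.3. LEMMA:** *Let $\nu$ belong to a period $J$, and let $\Omega$ be the oscillation of $y_\mu$ on $J$. Suppose that $F_\nu$ has $q\ge1$ young blocks, with entry times $t_1<\dots<t_q$. Then there are $j\le q$ and $M\ge\Omega/\gamma$ such that*
$$y_\nu-y_{t_j}\ge\tfrac1{12}\gamma M(4R)^{-j}.\tag{6}$$
*If $F_\nu$ has no old element, then also $M\ge R$. If $\nu$ is a long end and $q\ge2$, all this holds with some $j\le q-1$.*

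We call $j$ the *type* of $\nu$.

*Proof:*

*First part.* Let $\Lambda_k$ be the sum of the $\lambda_t$ over the $k$-th young block, and let $\bar r_k$ be the corresponding weighted mean of the $r_t$. For $a\le\mu\le\max J$ the old elements vanish at $z_\mu$, so
$$y_\nu-y_\mu=\sum_{k\le q}\Lambda_k\bar r_k(z_\mu).\tag{7}$$
Let $M=\max_k\Lambda_k(4R)^k$, attained at $k=j$. Then
$$\sum_k\Lambda_k\le\frac M{3R},\qquad\sum_{k>j}\Lambda_k\le\frac{\Lambda_j}{3R}.$$
For $\mu=t_j$, the terms of (7) with $k<j$ vanish, and $\bar r_j(z_\mu)\ge\gamma$. Hence $y_\nu-y_{t_j}\ge\frac23\gamma\Lambda_j$, which gives (6).

For $\mu\in J$, (7) gives $|y_\nu-y_\mu|\le\gamma M/3$, so $\Omega\le\gamma M$. If there is no old element, comparing gradients in (R1) gives $1\le2\sum\Lambda_k\le M/R$.

*Second part.* Let $\nu$ be a long end with $q\ge2$, so that $\nu^-=t_{q-1}+1$. Let $\pi$ be the affine function whose gradient is parallel to the line of the segment, with $\pi(z_\nu)=0$ and $\pi(z_{\nu^-})=1$. It is $(2/\gamma)$-Lipschitz, so $|\pi(z_\mu)|\le R$ for all $\mu$. Since $\nu$ is long, $|\pi(z_{t_{q-1}})|\le3$.

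Put $\Delta=y_\nu-y_{\nu^-}$. The function $y_\nu-y-\Delta\pi$ vanishes on the line, so it is a linear combination of the $d$ earliest $r_t$. In place of (7) we obtain
$$y_\nu-y_\mu=\sum_{k<q}\pm\Lambda_k\bar r_k(z_\mu)+\Delta\pi(z_\mu),$$
with new numbers $\Lambda_k\ge0$ and signs independent of $\mu$. Let $M$ be the largest of the numbers
$$\Lambda_k(4R)^k\quad(k<q),\qquad 12(\Delta/\gamma)(4R)^{q-1}.$$

If the last number is the largest, (6) holds with $j=q-1$, because $y_\nu-y_{t_{q-1}}\ge\Delta$. Otherwise the maximum is attained at some $j<q$. The two bounds on $\pi$ then give $\Delta|\pi(z_{t_j})|\le\gamma\Lambda_j/4$. Since $y_\nu-y_{t_j}$ is positive, it is at least $(1-\frac13-\frac14)\gamma\Lambda_j$, and (6) follows.

In both cases $\sum_{k<q}\Lambda_k+\Delta/\gamma\le M/(2R)$. The two lower bounds on $M$ follow as in the first part. ∎

**4.4. THEOREM:** *Assume (R1)–(R4), and put $Q=200(d+2)R$.*

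(a) *For $k\ge0$, there are at most $55\,\Theta Q^k$ times $\nu$ at which $F_\nu$ has at most $k+1$ blocks.*

(b) *$N+1\le C\theta\,\Theta\,Q^{d-1}(1+\log_2R)^3$, with $C$ absolute.*

*Proof:*

*First part.* Let $P(q)$ be the maximum, over all origins $a$, of the number of times $\nu\ge a$ with at most $q$ young blocks. Clearly $P(0)=1$.

Fix an origin, a period and a type $j$. Cut the period into at most $13(4R)^j$ intervals, each of which is a single time or has oscillation less than $\Omega(4R)^{-j}/12$. If $\nu$ has type $j$, then by (6) $t_j$ precedes the interval that contains $\nu$. Taking the start of that interval as a new origin removes at least $j$ young blocks. Therefore
$$P(q)\le1+13(d+2)\sum_{j=1}^q(4R)^jP(q-j).$$
Since $\sum_{j\ge1}(4R/Q)^j\le1/(49(d+2))$, induction gives $P(q)\le Q^q$.

Define $P^*(q)$ in the same way, counting only long ends. All full times with exactly one young block have the same $d$ old elements, so they lie in one segment. Hence $P^*(1)\le2$. The last assertion of lemma 4.3 gives
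$$P^*(q)\le2+13(d+2)\sum_{j=1}^{q-1}(4R)^jP^*(q-j),$$
and so $P^*(q)\le2Q^{q-1}$.

*Second part.* Take $a=0$, and consider the times with at most $k+1$ blocks. At most $P(k)$ of them have an old element. For the others, $M\ge R$ in (6). By (R4), those of type $j$ can be counted as above with at most $13\Theta(4R)^j/R$ intervals. The total is at most
$$Q^k+\frac{13\Theta}R\sum_{j=1}^{k+1}(4R)^jQ^{k+1-j}\le55\,\Theta Q^k .$$
This proves (a). In particular, at most $55\Theta Q^{d-1}$ times are not full. The same computation with $P^*$ shows that there are at most $110\Theta Q^{d-1}$ long ends.

*Third part.* Suppose that a segment $(\nu^-,\nu]$ is not long and that $\nu^-$ is full. Then $\nu^-$ is the end of another segment, more than twice as long. All lengths lie in $[\gamma/2,R\gamma/2]$. Going back at most $\log_2R$ times, we reach a long segment or one preceded by a time that is not full. Hence there are at most $165\Theta Q^{d-1}(1+\log_2R)$ segments.

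It remains to bound the number of times in a segment. The argument is akin to the analysis of Newton's method in [12]. Put $\ell_\mu=\|z_{\mu+1}-z_\mu\|$. For $\nu^-\le\mu'\le\mu<\nu$, evaluate at $z_{\mu'}$ the function that enters at time $\mu$. By (R2),
$$v_\mu\,\|z_{\mu+1}-z_{\mu'}\|/\ell_\mu\le\theta v_{\mu'} .$$
Sort these times into at most $(1+\log_2R)^2$ classes, in each of which $v_\mu$ and $\ell_\mu$ vary by a factor at most 2. Applied to the first and last members of a class, the inequality shows that the class has at most $4\theta$ members. This proves (b). ∎

## 5. UPPER BOUND

### 5.1. The exchanges of one level

Consider consecutive iterations of the algorithm, all of level at least $i$. The sets $A_0,\dots,A_{i-1}$ do not change. Their equations (1) confine $x$ to a variety $W$ parallel to $V_{i-1}^\perp$, of dimension $d\le n-i$. Suppose $d\ge1$.

Let $F_0,F_1,\dots$ be the successive values of $A_i$. Let $z_\nu$ be the value of $(x,\alpha_i)$ at the iteration that replaces $F_\nu$; for the last set, take any iterate at which it is present. Put
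$$r_t(x,y)=\begin{cases}a_t(x)-(1-\delta(t))y&\text{if }i=0,\\ a_t(x)+\delta(t)\alpha_0-y&\text{if }i\ge1.\end{cases}$$

At an iteration of level $i$, the new elements have $r_t(z_\nu)=v_\nu:=\alpha_j-\alpha_i$, where $j>i$ is the index of § 1.3. Since $i$ fails the test (2) and $j$ passes it,
$$v_\nu>\varepsilon_i-\varepsilon_{i+1}\ge\varepsilon_i/\theta,\qquad\sup_tr_t(z_\nu)=h(x)-\alpha_i\le v_\nu+\varepsilon_{i+1}\le\theta v_\nu .$$
So (R2) holds with $\gamma=\varepsilon_i/\theta$.

This also shows, as in [10, remark 3.2], that $A_0$ continues to meet $S$. The weighted sum $\sum\rho_tr_t$ over the new set is positive at $z_\nu$. If that set lay in $U$, the sum would be a constant, and it is negative at $\check x$.

The function $\sum_{t\in F_\nu}\rho_tr_t$ does not depend on $x\in W$. It equals $s_\nu(y_\nu-y)$, where $s_\nu=\sum_{t\in F_\nu\cap S}\rho_t$ if $i=0$, and $s_\nu=1$ otherwise. Up to a factor, $\rho$ is the only relation among these $b(t)$ modulo $V_{i-1}$. Hence (R1) holds, with $\lambda_t=\rho_t/s_\nu$.

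For $i=0$, evaluation at $(\check x,y_\nu)$ gives $0\le s_\nu(f(\check x)-y_\nu)-(1-s_\nu)\omega$. Therefore $y_\nu\le f(\check x)$ and
$$\sum\lambda_t=1/s_\nu\le\Gamma:=1+(f(\check x)-\alpha_0^{\rm init})/\omega ,$$
where $\alpha_0^{\rm init}$ is the first amount of the starting string. If $U=\emptyset$ we take $\Gamma=1$.

**5.2. THEOREM:** *Let the tolerances be strictly decreasing, and let $D\ge\varepsilon$. Suppose that $\|b(t)\|\le1$ and $|c(t)|\le D$ for all $t$, and that all iterates of a run satisfy $\|x\|\le D$. Then, whatever the starting string and the admissible search, the number of iterations is at most*
$$\Gamma\,(Cn\theta^2)^n\,\frac{D^{n-1}}{\varepsilon_0\varepsilon_1\cdots\varepsilon_{n-2}}\,\log^4\frac{2\theta D}{\varepsilon_{n-1}},$$
*where $C$ is absolute.*

*Proof:* Take a finite sequence $F_0,\dots,F_N$ as in § 5.1. At the iterates, $|a_t|\le2D$, $|\alpha_0|\le2D$ and $|\alpha_i|\le4D$. So (R3) holds with $R=20\theta D/\varepsilon_i$. Put
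$$Q_i=4000(n+2)\theta D/\varepsilon_i,\qquad L=\log_2(40\theta D/\varepsilon_{n-1}),$$
and let $\Gamma_0=\Gamma$ and $\Gamma_i=1$ for $i\ge1$.

By (R1) at time $N$ and (R2), $y_N-y_\nu\le\Gamma_i\theta v_\nu$ for $\nu<N$. Split the sequence according as $(y_N-y_\nu)/(\Gamma_i\theta\gamma)$ lies in $[0,2]$ (part $l=0$) or in $(2^l,2^{l+1}]$ (part $l\ge1$). In part $l$ we have $v_\nu\ge2^l\gamma$, so this part is empty unless $2^l\le R$. It satisfies (R1)–(R4) with $2^l\gamma$, $2^{-l}R$ and $\Theta=2\Gamma_i\theta$. Summing theorem 4.4 over $l$ gives
$$\#\{\nu:|F_\nu|=k+1\}\le220\,\Gamma_i\theta Q_i^k\quad(k\ge1),\qquad N+1\le C_1\Gamma_i\theta^2L^4Q_i^{d-1},$$
with $C_1$ absolute.

Let $Z_i(d)$ be one plus the supremum of the number of consecutive iterations of level at least $i$ for which $\dim W=d$. Then $Z_i(0)=1$. While $A_i$ has $k+1$ elements, the next variety has dimension $d-k$. Hence
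$$Z_i(d)\le C_1\Gamma_i\theta^2L^4Q_i^{d-1}+220\,\Gamma_i\theta\sum_{k=1}^{d-1}Q_i^k\,Z_{i+1}(d-k).$$
We deduce by induction on $d\ge1$ that
$$Z_i(d)\le C_1\Gamma_i\theta^2L^4\prod_{j=i}^{i+d-2}(1000\,\theta Q_j).$$
This is clear for $d=1$. For $d\ge2$, recall that $Q_j$ increases with $j$. The terms of the recurrence, divided by the proposed bound, are at most $1/1000$ and $220\theta(1000\theta)^{-k}$. Their sum is less than 1. The case $i=0$, $d=n$ gives the theorem. ∎

### 5.3. The choice of tolerances

For given tolerances, let $N^*$ be the supremum of the number of iterations over all unconstrained problems with $\|b\|,|c|\le1$ and all their runs that stay in the unit ball.

**COROLLARY:** (a) *Under $(\star)$, with $\varepsilon\le\kappa/3$,*
$$\log_2N^*=\sum_{i=0}^{n-2}\log_2\frac1{\varepsilon_i}+O\Big(n\log n+\log\log\frac1{\varepsilon_{n-1}}\Big).$$

(b) *Fix $\varepsilon\le\kappa/3$. The least value of $N^*$ over the tolerances satisfying $(\star)$ is $2^{n^2/2+O(n\log n)}$. For $\varepsilon_i=\varepsilon(1-\frac i{2n})$, one has $N^*\le2^{O(n\log n)}$.*

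(c) *Fix $n$, and let $\varepsilon\le\kappa/n^2$. For all strictly decreasing tolerances, $N^*\ge c_n\varepsilon^{1-n}$ with $c_n>0$. If the ratios $\varepsilon_i/\varepsilon$ are fixed, then $N^*=O(\varepsilon^{1-n}\log^4(1/\varepsilon))$.*

*Proof:* Under $(\star)$ we have $\theta<2$ and $(i+1)^2\varepsilon_i\le(i+1)^22^{-i}\varepsilon\le3\varepsilon$. So theorems 3.4 and 5.2 both apply, and they give (a).

The lower bound in (b) follows from theorem 3.4 and $\varepsilon_i\le2^{-i}\varepsilon$. The choice $\varepsilon_i=2^{-i}\varepsilon/(i+1)$ attains it. Equally spaced tolerances have $\theta=2n$ and $\varepsilon_i\ge\varepsilon/2$, and theorem 5.2 gives the second assertion.

Part (c) is immediate from the two theorems. ∎

### 5.4. Termination without halving

The next result needs no hypothesis on the iterates.

**THEOREM:** *Under the assumptions of § 1.1, the algorithm stops for every strictly decreasing sequence of positive tolerances and every starting string.*

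*Proof:* Suppose not, and let $i$ be the least level that occurs infinitely often. From some iteration on, § 5.1 gives an infinite sequence satisfying (R1) and (R2). The $y_\nu$ increase. They are bounded above by $f(\check x)$ if $i=0$, and by the value of $h$ at any point of $W$ otherwise. So they converge.

The vectors of the starting string span $E$ positively, so $\|x_\nu\|=O(1+\sup_tr_t(z_\nu))$. By (R2), there is $R\ge1$ with $|r_t(z_\nu)|\le Rv_\nu$ for all $t$ and $\nu$.

At most $d+1$ elements belong to $F_\nu$ for all large $\nu$. Choose the origin $a$ after their final entries. For large $\nu$ they are exactly the old elements, (7) holds for all $\mu\ge a$, and $t_1\to\infty$ as $\nu\to\infty$.

Taking $\mu=a$ in (7) gives $\sum\Lambda_k\ge(y_{a+1}-y_a)/(Rv_a)$. If $j$ maximizes $\Lambda_j(4R)^j$, then $\Lambda_j$ is bounded below independently of $\nu$. Taking $\mu=t_j$ gives, as in lemma 4.3,
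$$y_\nu-y_{t_j}\ge\tfrac23\Lambda_jv_{t_j}\ge\tfrac23\Lambda_j\gamma .$$
This contradicts the convergence of $y_\nu$. ∎

With equally spaced tolerances, a search accurate to $\varepsilon/2$ is therefore sufficient. The procedure of [10] may require an accuracy finer than $\varepsilon/2^n$.

## 6. AN EXAMPLE WITH DISTANT ITERATES

An exchange can move $W$ very far away, and the sub-problem on $W$ must still be solved to an absolute tolerance. For this reason the radius $D$ cannot be removed from theorem 5.2.

**THEOREM:** *For every $D\ge100$ there is an unconstrained problem in three variables, with all coefficients at most 8 in absolute value, on which the algorithm with exact search makes at least $\log_4D$ iterations for all tolerances with $\varepsilon\le1$. The starting string is a single m.c.s., with solution 0, whose pieces do not depend on $D$.*

*Proof:* In the variables $x,y,z$, take the pieces
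$$a_1=x,\qquad a_2=y-x,\qquad a_3=z-y,\qquad a_4=-z-y,$$
$$a_5=8-3x+2y/D,\qquad a_6=7-x-2y/D,$$
$$d_t=(2-t^2)y+(2t-\tfrac23)z\qquad(0\le t\le1).$$
Start from $A_0=\{a_1,a_2,a_3,a_4\}$, whose solution and amount are 0.

The piece $a_5$ enters and replaces $a_2$, since $3a_1+a_5+(a_3+a_4)/D=8$. The new solution is $(\alpha,-\alpha,0)$, with amount $\alpha=8/(4+2/D)$. There the largest piece is $a_6>5$. Since $4a_1+a_5+a_6=15$, the string becomes
$$(\{a_1,a_5,a_6\},\{a_3,a_4\}),\qquad\text{with }\alpha_0=x=5/2,\quad y=D .$$

On this line put $z=D\zeta$. Then
$$d_t=D\big(\tfrac{17}9+(\zeta-\tfrac13)^2-(\zeta-t)^2\big).$$
At $\zeta=0$, the piece $d_0$ replaces $a_4$. At the next point, $\zeta=9/5$, the piece $d_1$ replaces $a_3$.

From then on $A_1=\{d_t,d_{t'}\}$, with dyadic numbers $t<1/3<t'$. The solution is $\zeta=(t+t')/2$, and the largest piece is $d_\zeta$. At this point
$$f-\alpha_0>1,\qquad f-\alpha_1=D(t'-t)^2/4 .$$
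As long as the last quantity exceeds 1, the algorithm inserts $d_\zeta$ at level 1 and halves the interval. This happens at least $\log_4D-1$ times, after the four insertions already described. ∎

All these functions are bounded below by the same coercive function $\max(a_1,\dots,a_4)$. Thus the hypotheses of [10] hold uniformly in $D$, and the number of iterations in its theorem cannot be bounded in terms of the dimension, the tolerances and the constants in those hypotheses.
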